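# Privacy of the Network Average in Decentralized Min-Max Optimization: The Exact Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

When $m$ agents add independent Gaussian noise and publish only their average, one expects each agent to need $\sqrt m$ times less noise than it would alone. Quan et al. state such a guarantee for DPMixSGD, a decentralized min-max method built on gradient tracking. We show that the true worst-case gain is a smaller power of $m$, and we determine it. For mixing rate $\lambda$, smoothness $L$, step size $\eta$ and fixed momentum, the noise that is necessary and sufficient to protect $T\gtrsim\log m$ averaged iterates has order $\sqrt{T/m^{\alpha}}$, where

$$\alpha=\frac{\operatorname{arccosh}\frac{1}{\lambda(1+\sqrt{2\eta L})}}{\operatorname{arccosh}\frac1\lambda}.$$

The bounds match without logarithmic factors. The upper bound allows nonconvex-nonconcave losses, and strongly-convex-strongly-concave quadratics attain it. We also prove that a power of $m$ is lost on every bounded-degree expander, at every fixed step size in the stable range. This gives an asymptotic counterexample to the original guarantee.

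## 1 Introduction

Robust learning and AUC maximization lead to min-max problems whose data are often spread over many agents. Gradient tracking solves such problems without a server and corrects for differences between the local objectives. To protect the data, DPMixSGD [1] adds Gaussian noise to each local gradient estimator. Theorem 2 of [1] asserts $(\theta,\gamma)$-differential privacy with noise of order

$$\sigma\asymp\frac{L_g\,T^{3/2}\sqrt{\log(1/\gamma)}}{\theta\sqrt m},\tag{1}$$

where $L_g$ bounds the gradients. The mechanism analyzed there is the sequence of network averages, which is the source of the factor $\sqrt m$.

We ask how far (1) can be improved. There are three obstacles.

- The averages do not determine the local iterates. Two runs on adjacent datasets can have equal averages while all agents evaluate their gradients at different points.
- The effect of this disagreement on the average is governed by its $\ell_1$ norm over agents. A direct spectral argument controls the $\ell_2$ norm, and converting between them costs the entire factor $\sqrt m$.
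- Gradient tracking does not preserve positivity, so even convex losses give no $\ell_1$ contraction.

We obtain the following results.

- **A guarantee that accounts for disagreement.** Noise of order $\sqrt{T/m^\alpha}$ suffices at fixed momentum (Theorem 1). The main tool is a sharp mean-value inequality for networks with a spectral gap.
- **A matching lower bound.** The dependence on $m,T,\theta$ and $\gamma$ is optimal up to a constant (Theorem 2).
- **A loss on every sparse expander.** No bounded-degree expander gives the factor $\sqrt m$ (Theorem 3), and (1) can fail under the parameter choices of [1] (Corollary 1). Without tracking, the same instances lose at most a logarithm (Proposition 1).

## 2 Related works

### 2.1 Decentralized min-max optimization

DPMixSGD is a noisy version of DM-HSGD [2], which combines the STORM estimator [3] with gradient tracking. Nedić et al. [4] analyze tracking by a small-gain argument, and Tian et al. [5] compute exact worst-case convergence rates. Our $\ell_2$ estimates are standard small-gain estimates. The new work lies in passing from $\ell_2$ to $\ell_1$ with the optimal loss.

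### 2.2 Differential privacy (DP)

Private min-max optimization with a trusted curator is studied in [6]. Recent private decentralized methods [7, 8] condition on the communication transcript, which avoids hidden disagreement. Allouah et al. [9] use decentralized SGD with only its average protected as their central-DP baseline.

Amplification for an observer with a partial view goes back to work such as Muffliato [10]. The closest analyses to ours are those of Bellet et al. [11] and Koskela and Kulkarni [12], which treat the view as a linear Gaussian mechanism. The latter gives nearly tight bounds and conditions for the centralized rate. As [12] points out, this framework covers contributions that depend on the data and the released view, and need not cover gradients evaluated at unreleased states. We resolve that dependence for the average of DPMixSGD.

**Table 1.** Noise for the average of DPMixSGD, with other parameters fixed.

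| Result | Noise level | Scope |
|---|---|---|
| Stated in [1] | $O(T^{3/2}m^{-1/2})$ | all networks |
| Theorem 1 | $O(T^{1/2}m^{-\alpha/2})$ | all networks |
| Theorem 2 | $\Omega(T^{1/2}m^{-\alpha/2})$ | worst network |
| Theorem 3 | $\Omega(m^{-1/2+c_1})$, $c_1>0$ | every bounded-degree expander |

## 3 Problem Formulation and Motivation

### 3.1 Problem Formulation

There are $m\ge2$ agents, who solve

$$\min_x\max_y\ \frac1m\sum_{i=1}^m\mathbb E_{z}F_i(x,y;z),$$

where the $i$-th expectation is over the records of agent $i$. In round $t$, agent $i$ uses a batch $z^{(i)}_t$ and averages its gradients over that batch. The batch indices may follow any deterministic or random rule that is independent of the record values and the noise.

**Definition 1.** Two datasets are adjacent if they differ in one record of one agent. A random output $\mathcal A$ is $(\theta,\gamma)$-DP if

$$\mathbb P[\mathcal A(Z)\in O]\le e^\theta\,\mathbb P[\mathcal A(Z')\in O]+\gamma$$

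for all adjacent $Z,Z'$ and all events $O$.

The output we study is the *average trajectory* $(\bar x_t,\bar y_t)_{1\le t\le T}$, as in Appendix B of [1].

### 3.2 Motivating Applications

- **Published checkpoints.** Hospitals may trust one another and their links, yet publish averaged models. Our upper bound protects records from readers of those models.
- **Stronger observers.** Our lower bounds also apply to anyone who sees messages in addition to the averages.

## 4 Solution Approach

### 4.1 Preliminaries

Write $w=(x,y)\in\mathbb R^d$ and $\mathcal G_i=(\nabla_xF_i,-\nabla_yF_i)$. Let

$$D_\eta=\operatorname{diag}(\eta_xI,\eta_yI),\qquad D_\beta=\operatorname{diag}((1-\beta_x)I,(1-\beta_y)I).$$

The mixing matrix $W$ acts on the agent index. Put $J=\mathbf 1\mathbf 1^\top/m$ and $P=W-J$. A bar denotes an average over agents, and $\mathbf 1_U$ and $\mathbf 1_o$ are indicator vectors.

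**Algorithm 1 (DPMixSGD [1]).** Start from a common point $w_0$, with $v_{-1}=g^*_{-1}=0$. For $t=0,\dots,T-1$, set

$$\begin{aligned}
g_t^{(i)}&=\mathcal G_i(w_t^{(i)};z_t^{(i)})+D_\beta\big(g_{t-1}^{(i)}-\mathcal G_i(w_{t-1}^{(i)};z_t^{(i)})\big),\\
g_t^*&=g_t+n_t,\\
v_t&=W(v_{t-1}+g^*_t-g^*_{t-1}),\\
w_{t+1}&=W(w_t-D_\eta v_t).
\end{aligned}$$

The $D_\beta$ term is omitted at $t=0$. The noise vectors $n_t^{(i)}$ are independent $\mathcal N(0,\sigma^2I)$.

### 4.2 How disagreement reaches the average

Fix the average trajectory and change one record. The change moves nearby iterates, which changes their gradients and moves iterates farther away. This disturbance can shrink in $\ell_2$ while growing in $\ell_1$, because it reaches exponentially many agents. If their curvatures differ, it enters the average gradient.

For the upper bound, duality turns the $\ell_1$ norm of the disturbance into one coordinate of a positive vector $u$ satisfying $u\le(1+\sqrt{2\eta_yL})Wu$. We then bound that coordinate by the mean of $u$. For the lower bound, we build a layered network in which a disturbance of period two attains this bound.

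## 5 Theoretical Analysis

The proofs are in the appendices.

### 5.1 Sufficient noise

**Assumption 1 (Smoothness).** Every $\nabla F_i(\cdot\,;z)$ is $L$-Lipschitz.

**Assumption 2 (Sensitivity).** $\|\nabla F_i(w;z)-\nabla F_i(w;z')\|\le G$ for all $i,w,z,z'$.

**Assumption 3 (Network).** $W$ is symmetric and entrywise nonnegative, $W\mathbf 1=\mathbf 1$, and $\|P\|\le\lambda$, where $0<\lambda<1$.

**Assumption 4 (Parameters).** The step sizes are positive, $0<\beta_y\le\beta_x\le1$, and $\eta_x^2/(2-\beta_x)\le\eta_y^2/(2-\beta_y)$.

**Remark.** The gradient bound of [1] gives Assumption 2 with $G=2\sqrt2L_g$. Assumption 4 covers equal parameters. It also covers the choices $\eta_x=\eta_y/(10\kappa^2)$ and $\beta_y=\beta_x/(25\kappa^2)$ of [1], where $\kappa\ge1$ is the condition number.

Set

$$b=\sqrt{2\eta_yL},\qquad \varrho=\frac{b\lambda}{1-\lambda},\qquad \tau=\min\{T,1/\beta_y\}.$$

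The stable range is $\varrho<1$, equivalently $\lambda(1+b)<1$. In this range, define $s>0$ and $\alpha\in(0,1)$ by

$$\lambda\cosh s=1,\qquad \lambda\cosh(\alpha s)=r:=\frac1{1+b}.\tag{2}$$

**Theorem 1.** Suppose Assumptions 1–4 hold, $\varrho<1$, $0<\theta\le1$ and $0<\gamma\le1/e$. The average trajectory is $(\theta,\gamma)$-DP whenever

$$\sigma\ge\frac{16\,\Gamma\,\tau G}{1-\varrho^2}\cdot\frac{\sqrt{T\log(1/\gamma)}}{\theta\sqrt m},$$

where

$$\Gamma=\min\Big\{C(\lambda,b)\,m^{(1-\alpha)/2},\ \ 2(1+b)\,m^{b/(2(1-\lambda))}\Big\}\tag{3}$$

and $C(\lambda,b)$ depends only on $\lambda$ and $b$.

**Remark.** By the second term in (3), the full factor $\sqrt m$ is available in the stable range when $\eta_yL=O((1-\lambda)^2/\log^2m)$. Under the first parameter setting of [1, Theorem 1], with target accuracy $\epsilon$, we have $\varrho<0.04$, $\Gamma\le3m^{0.02}$ and $\tau\le\epsilon T$. Theorem 1 then requires only $O(\epsilon\,m^{0.02})$ times the noise (1).

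### 5.2 Necessary noise

Fix $\kappa>1$. A *quadratic instance* has scalar $x$ and $y$, initial point $0$, and losses

$$F_i(x,y;z)=\frac{L_i}{2}(x^2-y^2)+z_xx-z_yy,\qquad L/\kappa\le L_i\le L.\tag{4}$$

Each record is either $0$ or one fixed vector of norm $G$. These losses are strongly-convex-strongly-concave and satisfy Assumptions 1 and 2. In Theorems 2 and 3, let $0<\theta\le1$ and $0<\gamma\le\theta^2/64$.

**Theorem 2.** Fix $\lambda,L,\kappa$ and parameters satisfying Assumption 4, with $\varrho<1$ and $\eta_yL\le1$. There are $c,C>0$ such that, for every sufficiently large $m$, some network satisfying Assumption 3 and some quadratic instance have the following property. Each agent uses two records alternately. If $T\ge C\log m$ and the average trajectory is $(\theta,\gamma)$-DP, then

$$\sigma\ge c\,\frac{G\sqrt{T\log(1/\gamma)}}{\theta\,m^{\alpha/2}}.$$

**Remark.** Theorems 1 and 2 determine, up to a constant, the least noise that works for all admissible networks, losses and batch rules. In the worst case, $m$ agents provide the protection of exact averaging over about $m^\alpha$ agents. As $\lambda\to1$ with $\varrho$ fixed, $\alpha\to\sqrt{1-\varrho}$. As $\varrho\to1$, the exponent tends to zero.

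A polynomial loss needs neither a special network nor a special batch rule.

**Theorem 3.** Fix $\lambda,L,\kappa$, a degree bound $\Delta\ge2$, and $\eta_x\in(0,1/L]$ with $\lambda(1+\sqrt{2\eta_xL})<1$. There are $c_1,c,C>0$ such that the following holds for all sufficiently large $m$, uniformly in the momentum weights.

Let $W$ satisfy Assumption 3 and have at most $\Delta$ nonzero entries per row. Let $o$ be any agent. There are a quadratic instance with one record per agent and a round $t_*\le C\log m$ such that $(\theta,\gamma)$-DP of the single number $\bar x_{t_*}$, with respect to the record of $o$, requires

$$\sigma\ge c\,m^{c_1}\,\frac{G\sqrt{\log(1/\gamma)}}{\theta\sqrt m}.$$

**Corollary 1.** Fix $\lambda,\Delta,L,L_g$, $\kappa>1$ and any constant in (1). Run DPMixSGD on any network as in Theorem 3, using the first parameter setting of [1, Theorem 1] with $\epsilon=1/\log m$. Use the noise (1) with $\theta=1$ and $\gamma=1/m$.

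For large $m$, there are losses for which the output $\bar x_\zeta$, with $\zeta$ uniform on $\{1,\dots,T\}$, is not $(1,1/m)$-DP. These losses are $L$-smooth and have partial gradients bounded by $L_g$. They are $(L/\kappa)$-strongly-convex-strongly-concave on a box that contains all iterates with probability at least $1-1/m$.

**Remark.** These parameters satisfy the condition on $\theta$ in [1, Theorem 2]. The box is needed because strong concavity and bounded gradients cannot both hold on an unbounded domain. The step that fails in [1] is the use of identical local iterates under the two datasets. Since the step sizes in [1] are very small, the counterexample requires very large $m$.

The next result isolates the role of tracking. Let $k_m=\lceil\log m/(2(1-\lambda))\rceil$.

**Proposition 1.** Under Assumptions 1–4, replace Algorithm 1 by

$$w_{t+1}=W\big(w_t-D_\eta(\mathcal G(w_t;z_t)+n_t)\big).$$

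Suppose every map $w\mapsto w-D_\eta\mathcal G_i(w;z)$ is nonexpansive, as it is for (4) when $\eta_yL\le1$. For $0<\theta\le1$ and $0<\gamma\le1/e$, the average trajectory is $(\theta,\gamma)$-DP whenever

$$\sigma\ge2G\Big(1+\frac{2\eta_yL(k_m+1)}{1-\lambda}\Big)\frac{\sqrt{T\log(1/\gamma)}}{\theta\sqrt m}.$$

## 6 Numerical Illustration

Table 2 evaluates (2). A dash marks a step size outside the stable range.

**Table 2.** The exponent $\alpha$. Exact averaging corresponds to $\alpha=1$.

| $\eta_yL$ | $10^{-4}$ | $10^{-3}$ | $10^{-2}$ | $2\cdot10^{-2}$ |
|---|---|---|---|---|
| $\lambda=0.5$ | 0.99 | 0.96 | 0.88 | 0.83 |
| $\lambda=0.8$ | 0.97 | 0.89 | 0.62 | 0.42 |
| $\lambda=0.95$ | 0.85 | 0.38 | – | – |

## 7 Conclusion

At fixed step sizes and momentum, the factor $T^{3/2}$ in (1) improves to $T^{1/2}$, while $\sqrt m$ must be weakened to $m^{\alpha/2}$. Both are optimal under the stated assumptions. We have not determined the optimal dependence on $\beta_y$ as it tends to zero, or the exact exponent for a prescribed graph family or sampling rule.

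## Appendix A. Proof of the privacy guarantees

Let $\mathcal H=(\mathbb R^d)^T$, indexed by rounds $0,\dots,T-1$, with Euclidean norm $|\cdot|$. Let $S$ be the delay operator, so $(Sp)_t=p_{t-1}$ and $(Sp)_0=0$.

For $u\in\mathbb R^m$, write $\|u\|_q=(\frac1m\sum_i|u_i|^q)^{1/q}$. For $\chi\in\mathcal H^m$, let $|\chi|=(|\chi_i|)_i$, and let $\|\chi\|_2$ be the normalized norm of this vector. Vector inequalities are entrywise. Since $\lambda^{k_m}\sqrt m\le1$,

$$\max_i(W^{k_m}u)_i\le\|u\|_1+\lambda^{k_m}\sqrt m\,\|u\|_2\le2\|u\|_2.\tag{5}$$

### A.1 Basic Lemmas

The first lemma is a standard form of adaptive composition; compare [13].

**Lemma 1.** Suppose $X_t=\mu_t(X_{<t})+\mathcal N(0,\varsigma^2I)$ under $Z$, with fresh noise in each round, and likewise with $\mu'_t$ under $Z'$. Suppose $\sum_t\|\mu_t-\mu_t'\|^2\le A^2$ along every sequence. If $\theta\le1$, $\gamma\le1/e$ and $\varsigma\ge2A\sqrt{\log(1/\gamma)}/\theta$, then the inequality in Definition 1 holds for $(X_t)$.

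*Proof.* Let $V=\sum_t\|\mu_t-\mu'_t\|^2/\varsigma^2\le\theta^2/(4\log(1/\gamma))$. Under $Z$, the log-likelihood ratio is $Y+V/2$, where $Y$ is a sum of conditionally centered Gaussians with total conditional variance $V$. Thus $\mathbb Ee^{kY-k^2V/2}=1$ for every $k$. Chernoff's bound gives $\mathbb P[Y>\theta/\sqrt2]\le\gamma$. Outside this event the log-likelihood ratio is at most $\theta/\sqrt2+\theta/8<\theta$. ∎

**Lemma 2.** If $|p|,|p'|\le N$ and $e=(1-D_\beta S)^{-1}(p-D_\beta p')$, then

$$|e|\le2\tau N,\qquad |D_\eta(1-S)e|\le2\eta_yN.$$

*Proof.* The first bound follows from $\sum_{k<T}(1-\beta_y)^k\le\tau$.

For $|\omega|=1$, we have $|1-(1-\beta)\omega|^2=\beta^2+(1-\beta)|1-\omega|^2$. Hence $|1-\omega|/|1-(1-\beta)\omega|$ is largest at $\omega=-1$. By Parseval's identity,

$$\|(1-S)(1-(1-\beta)S)^{-1}\|\le2/(2-\beta).$$

For each block $j\in\{x,y\}$, put $a_j=1/(2-\beta_j)$, so that $1-a_j=a_j(1-\beta_j)$. By convexity of the square,

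$$|(1-S)e^j|^2\le4\big(a_j|p^j|^2+(1-a_j)|p'^j|^2\big).$$

Assumption 4 gives $\eta_x^2a_x\le\eta_y^2a_y$ and $\eta_x^2(1-a_x)\le\eta_y^2(1-a_y)$. Multiply by $\eta_j^2$ and add the two blocks. ∎

The next proof uses Moser's method of testing with powers. Its edgewise convexity step is in the spirit of [14]. For the appropriate $\lambda$, the quantity $\lambda\cosh(as)$ below is the classical $\ell_q$ norm of simple random walk on a regular tree.

**Lemma 3 (Mean-value inequality).** If $u>0$ and $u\le(1+b)Wu$, then $\max_iu_i\le\Gamma\|u\|_2$.

*Proof.* Iterating the hypothesis $k_m$ times and using (5) gives the second bound in (3). We prove the first. Constants depend only on $\lambda$ and $b$.

*Step 1: a two-point inequality.* Fix $q>2$ and put $a=1-2/q$. The function $\cosh(a\operatorname{arccosh}(\cdot))$ has derivative $a\sinh(at)/\sinh t$ at $\cosh t$. This strictly decreases in $t>0$, because $t\coth t$ increases. The function is therefore strictly concave, and its tangent at $\cosh s$ gives

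$$\cosh(at)\le A+B\cosh t,$$

with equality only at $|t|=s$. Here $B=a\sinh(as)/\sinh s$ and $A=\cosh(as)-B\cosh s$. We have $A>0$ because $a\tanh(as)<\tanh s$.

For $f,g>0$, take $t=\frac q2\log(f/g)$ and multiply by $(fg)^{q/2}$ to obtain

$$\mathcal E(f,g):=A(fg)^{q/2}+\tfrac B2(f^q+g^q)-\tfrac12(f^{q-1}g+fg^{q-1})\ge0.$$

Sum with weights $W_{ij}/m$ at $(f,g)=(u_i,u_j)$. Since $W=P+J$, the first term contributes at most $A(\lambda\|u\|_q^q+\|u\|_{q/2}^q)$. The second contributes $B\|u\|_q^q$. Since $Wu\ge ru$, the third contributes at most $-r\|u\|_q^q$. Finally, $A\lambda+B=\lambda\cosh(as)$. Hence

$$0\le\frac1m\sum_{i,j}W_{ij}\mathcal E(u_i,u_j)\le\big(\lambda\cosh(as)-r\big)\|u\|_q^q+A\|u\|_{q/2}^q.\tag{6}$$

*Step 2: below the critical exponent.* Let $q_*=2/(1-\alpha)$, and take $q=1+q_*/2\in(2,q_*)$. Then $a<\alpha$, so the coefficient of $\|u\|_q^q$ in (6) is negative. By (6) and Hölder's inequality,

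$$\|u\|_q\le C\|u\|_{q/2}\le C\|u\|_1^{1/(q-1)}\|u\|_q^{1-1/(q-1)}.$$

It follows that $\|u\|_{q_*/2}\le\|u\|_q\le C\|u\|_1$.

*Step 3: at the critical exponent.* Take $q=q_*$, so that this coefficient vanishes. Scale $u$ so that its maximum is $u_i=1$. On $(0,1]$, the function $\mathcal E(1,\cdot)$ vanishes only at $g_0=e^{-(1-\alpha)s}$. Moreover,

$$r=g_0\,\frac{1+e^{-2\alpha s}}{1+e^{-2s}}>g_0.$$

Put $g_1=(g_0+r)/2$. Since $\sum_jW_{ij}u_j\ge r$, the indices with $u_j\ge g_1$ carry weight at least $r-g_1$ in row $i$. On $[g_1,1]$, the function $\mathcal E(1,\cdot)$ has a positive minimum. Keeping only row $i$ in (6) gives

$$c/m\le A\|u\|_{q_*/2}^{q_*}\le C\|u\|_1^{q_*}.$$

Thus $\max_j u_j\le Cm^{(1-\alpha)/2}\|u\|_1\le Cm^{(1-\alpha)/2}\|u\|_2$. ∎

Let $R=(1-SP)^{-1}P$, acting on $\mathcal H^m$. Its norm is at most $\lambda/(1-\lambda)$.

**Lemma 4.** Let $H=\operatorname{diag}(H_i)$, where each $H_i$ is a linear map on $\mathcal H$ of norm at most $b^2$. Put $N=1/(1-\varrho^2)$. If $\xi\in\mathcal H$ and $\delta=-SR^2(H\delta+\mathbf 1_o\xi)$, then

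$$b^2\sum_i|\delta_i|\le(4\Gamma N-2)\,|\xi|.$$

*Proof.* Choose $|f_i|\le1$ with $\langle f_i,\delta_i\rangle=|\delta_i|$. Since $\|SR^2H\|\le\varrho^2<1$, the adjoint system

$$\phi=f+H^*\chi,\qquad\psi=R^*\phi,\qquad\chi=-S^*R^*\psi$$

has a unique solution. It satisfies $\|\phi\|_2\le N$, $b\|\psi\|_2\le N$ and $b^2\|\chi\|_2\le N$. With inner products summed over agents,

$$\sum_i|\delta_i|=\langle\phi,\delta\rangle-\langle\chi,H\delta\rangle=\langle\chi_o,\xi\rangle.\tag{7}$$

Both $\psi$ and $\chi$ have average zero. Therefore

$$\psi=W(\phi+S^*\psi)-J\phi,\qquad\chi=S^*W(\chi-\psi).$$

Since $W$ is nonnegative and $|\phi|\le1+b^2|\chi|$,

$$|\psi|\le W(b^2|\chi|+|\psi|)+1+N,\qquad|\chi|\le W(|\chi|+|\psi|).$$

Multiply these inequalities by $b$ and $b^2$, respectively, and add. Since $1+N\le2N$, the vector

$$u=b|\psi|+b^2|\chi|+2N\mathbf 1$$

satisfies $u\le(1+b)Wu$. Also $\|u\|_2\le4N$. Lemma 3 gives $b^2|\chi_o|+2\le4\Gamma N$, and (7) completes the proof. ∎

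### A.2 Proof of Theorem 1

Condition on the batch indices and on $(I-J)n_t$ for all $t$. Their law does not depend on the data, so it suffices to prove conditional privacy. The averages $\bar n_t$ remain independent $\mathcal N(0,\sigma^2I/m)$.

Put $X_t=\bar g_t+\bar n_t$. Averaging Algorithm 1 gives $\bar v_t=X_t$ and $\bar w_{t+1}=\bar w_t-D_\eta X_t$. The recursions for the components orthogonal to $\mathbf 1$ involve the noise only through $(I-J)n_t$. By induction, $w_t$ and $g_t$ are deterministic functions of the data and $X_{<t}$. This is the setting of Lemma 1.

Fix a sequence $(X_t)$ and adjacent datasets that differ at agent $o$. Let $\delta=w-w'$ and $e=g-g'$. The two runs have equal averages $\bar w_t$ and $\bar v_t$. Subtracting their recursions gives

$$v-v'=R(1-S)e,\qquad\delta=-SR^2D_\eta(1-S)e.$$

Split every gradient difference as

$$\big[\mathcal G_i(w;z)-\mathcal G_i(w';z)\big]+\big[\mathcal G_i(w';z)-\mathcal G_i(w';z')\big].$$

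This splits $e$ as $\hat e+\mathbf 1_oe^0$. Apply Lemma 2 with input bounds $L|\delta_i|$ and $G\sqrt T$. Writing $\xi=D_\eta(1-S)e^0$, we obtain

$$\begin{aligned}
|\hat e_i|&\le2\tau L|\delta_i|,&|D_\eta(1-S)\hat e_i|&\le b^2|\delta_i|,\\
|e^0|&\le2\tau G\sqrt T,&|\xi|&\le b^2G\sqrt T/L.
\end{aligned}$$

Choose $H_i$ of rank at most one and norm at most $b^2$ that sends $\delta_i$ to $D_\eta(1-S)\hat e_i$. Lemma 4 gives $L\sum_i|\delta_i|\le(4\Gamma N-2)G\sqrt T$. Hence

$$|\bar g-\bar g'|\le\frac1m\Big(|e^0|+\sum_i|\hat e_i|\Big)\le\frac{8\Gamma N\tau G\sqrt T}{m}.$$

Apply Lemma 1 with $\varsigma=\sigma/\sqrt m$. ∎

### A.3 Proof of Proposition 1

Condition as above. Nonexpansiveness gives $\delta=SP(H\delta+\mathbf 1_o\xi)$, with $\|H_i\|\le1$ and $|\xi|\le\eta_yG\sqrt T$.

Take $f$ as in Lemma 4, and solve $\phi=f+H^*\chi$, $\chi=S^*P\phi$. Then (7) holds, and $\|\phi\|_2,\|\chi\|_2\le1/(1-\lambda)$. Moreover,

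$$|\chi|\le W|\phi|+\frac1{1-\lambda}\le W|\chi|+\frac2{1-\lambda}.$$

Iterating $k_m$ times and using (5) gives $|\chi_o|\le2(k_m+1)/(1-\lambda)$. Finally,

$$m|\bar g-\bar g'|\le G\sqrt T+L\sum_i|\delta_i|\le G\sqrt T\,(1+\eta_yL|\chi_o|),$$

and Lemma 1 applies. ∎

## Appendix B. Proof of the lower bounds

Here $c,C>0$ depend only on the parameters fixed in the relevant statement, and may change from line to line.

### B.1 Basic Lemmas

The first lemma is a standard fact about Gaussian noise; see [15] for exact calibration.

**Lemma 5.** Let $0<\theta\le1$ and $0<\gamma\le\theta^2/64$. If a $(\theta,\gamma)$-DP output has laws $\mathcal N(0,\varsigma^2)$ and $\mathcal N(\nu,\varsigma^2)$ on adjacent datasets, then $|\nu|\le4\theta\varsigma/\sqrt{\log(1/\gamma)}$.

*Proof.* Suppose not, and put $t=\frac12\sqrt{\log(1/\gamma)}$. By rescaling and adding independent noise, we may assume that $\varsigma=1$ and $\nu=2\theta/t$.

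On $[\nu+t,\infty)$ the likelihood ratio is at least $e^{2\theta}$. Under the shifted law this set has probability at least $e^{-t^2}/4$, by $(t+v)^2/2\le t^2+v^2$. Privacy therefore requires

$$\gamma\ge(1-e^{-\theta})e^{-t^2}/4\ge\theta\gamma^{1/4}/8.$$

This contradicts $\gamma\le(\theta/8)^2$. ∎

Now consider (4) with $L_i=L-h\mathbf 1_U(i)$, for a set $U$ of agents. The two coordinates evolve separately. Fix one, call it $w$, and denote its parameters by $\eta,\beta$. Assume that $\eta L\le1$ and $\lambda(1+\sqrt{2\eta L})<1$. By induction,

$$g_t^{(i)}=L_iw_t^{(i)}+\tilde z_t^{(i)},\qquad\tilde z_0=z_0,\qquad\tilde z_t=(1-\beta)\tilde z_{t-1}+\beta z_t.\tag{8}$$

Define $\Pi=\operatorname{diag}(\mathbf 1_U)$ and $Q(\omega)=q(\omega,W)$, where

$$q(\omega,\ell)=\frac{\eta\,\omega(\omega-1)\ell^2}{(1-\omega\ell)^2-\eta L\,\omega(\omega-1)\ell^2},\qquad q(\omega,1)=\frac{-\eta\omega}{1-(1-\eta L)\omega}.$$

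**Lemma 6.** There are $R_0>1$ and $C_0$, depending only on $\lambda,\eta,L$, such that $Q$ is analytic and $\|Q\|\le C_0$ on $|\omega|\le R_0$. Fix a positive $h_0\le\min\{L-L/\kappa,\,1/(2C_0)\}$. For $0\le h\le h_0$, put

$$M=(I+hQ\Pi)^{-1}Q,\qquad\Psi(\omega)=\mathbf 1^\top M(\omega)\mathbf 1_o=\sum_{t\ge0}\psi_t\omega^t.$$

Then $M=M^\top$, $\psi_0=0$ and $|\psi_t|\le2C_0\sqrt m\,R_0^{-t}$.

If the batches are deterministic and only agent $o$ has nonzero records, then $(\bar w_t)_{t\le T}$ is Gaussian with mean

$$\mu_t=\frac1m\sum_{j\le t}\psi_j\tilde z^{(o)}_{t-j}.\tag{9}$$

Its covariance does not depend on the data and is at most $C\sigma^2I/m$. Each $w_t^{(i)}$ has mean at most $CG$ in absolute value and variance at most $C\sigma^2$.

*Proof.* For $|\omega|\le1$ and $|\ell|\le\lambda$, the denominator of $q$ has modulus at least $(1-\lambda)^2-2\eta L\lambda^2>0$. For $\ell=1$, the reduced denominator has modulus at least $\eta L$. Compactness and the spectral theorem give $R_0$ and $C_0$.

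Let hats denote generating functions in $\omega$, and put $\xi=\tilde z+n$. Algorithm 1 and (8) give

$$(I-\omega W)^2\hat w=\eta\,\omega(\omega-1)W^2(L\hat w-h\Pi\hat w+\hat\xi).$$

Hence $\hat w=Q(\hat\xi-h\Pi\hat w)$, so $\hat w=M\hat\xi$. The expansion

$$M=\sum_{j\ge0}(-h)^j(Q\Pi)^jQ\tag{10}$$

shows that $M$ is symmetric, $M(0)=0$ and $\|M\|\le2C_0$. By Cauchy's estimate, its Taylor coefficients satisfy $\|M_t\|\le2C_0R_0^{-t}$. In particular $\sum_t\|M_t\|\le C$. The remaining claims follow because $w$ is the convolution of $(M_t)$ with $\xi$, and averaging over agents has norm $m^{-1/2}$. ∎

**Lemma 7 (Extremal network).** For all large $m$, there are a matrix $W$ satisfying Assumption 3, a set $U$ and an agent $o$ such that $W$ is invariant under permutations of $U$ and

$$\big|\big((rI+W)^{-1}\mathbf 1_U\big)_o\big|\ge c\,m^{(1-\alpha)/2}.$$

*Proof.* *Layers.* Define integers by

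$$a_{-1}=0,\qquad a_0=\lceil2/(e^s-1)\rceil,\qquad a_{k+1}=\lfloor2a_k\cosh s-a_{k-1}\rfloor.$$

Let $\varepsilon_k\in[0,1)$ be the part discarded by the floor. The numbers $d_k=a_k-e^{-s}a_{k-1}$ satisfy $d_{k+1}=e^sd_k-\varepsilon_k$, so $d_ke^{-sk}\in[a_0/2,a_0]$. Consequently $ce^{sk}\le a_k\le Ce^{sk}$.

Let $K$ be maximal with $\sum_{k\le K}a_k^2\le m/2$. Then $e^{sK}\ge c\sqrt m$. Choose disjoint layers $V_0,\dots,V_K$ of sizes $a_k^2$. Let $U$ contain the remaining agents, and pick $o\in V_0$.

*Weights.* The vectors $f_k=\mathbf 1_{V_k}/a_k$ are orthonormal. Put

$$W_0=\frac\lambda2\sum_{k<K}(f_kf_{k+1}^\top+f_{k+1}f_k^\top),$$

so $\|W_0\|\le\lambda$. The missing row sums are

$$p=\mathbf 1-W_0\mathbf 1=\mathbf 1_U+\frac\lambda2\sum_{k<K}\varepsilon_kf_k+\frac\lambda2(a_{K+1}+\varepsilon_K)f_K.\tag{11}$$

Thus $0\le p\le\mathbf 1$. Define $W=W_0+pp^\top/(\mathbf 1^\top p)$. This matrix is symmetric, nonnegative and stochastic, and is invariant under permutations of $U$. By interlacing for a positive semidefinite rank-one update, all its eigenvalues except the largest lie in $[-\lambda,\lambda]$. Assumption 3 follows.

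*Resolvent.* Let $X=(rI+W_0)^{-1}$. It is positive definite, has norm at most $1/(r-\lambda)$, and satisfies $X\mathbf 1_U=\mathbf 1_U/r$. The vector $Xp$ is constant on $V_0$. The Sherman–Morrison formula gives

$$\big((rI+W)^{-1}\mathbf 1_U\big)_o=-\frac{|U|/r}{\mathbf 1^\top p+p^\top Xp}\cdot\frac{p^\top Xf_0}{a_0}.$$

The first fraction is at least $c$, since $|U|\ge m/2$ and its denominator is at most $Cm$. Using $r=\lambda\cosh(\alpha s)$, multiplication by $rI+W_0$ verifies that

$$Xf_0=\frac2\lambda\sum_{k=0}^K(-1)^k\frac{\sinh((K+1-k)\alpha s)}{\sinh((K+2)\alpha s)}f_k.$$

The ratio of hyperbolic sines is at most $e^{-\alpha sk}$. By (11), the layers $k<K$ therefore contribute $O(1)$ to $p^\top Xf_0$. Layer $K$ contributes at least $ce^{(1-\alpha)sK}\ge cm^{(1-\alpha)/2}$ in absolute value. ∎

### B.2 Proof of Theorem 2

Use the network of Lemma 7, the coordinate $y$, and $h=h_0$. Partial fractions give

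$$Q(-1)=\frac\eta b\Big[W(I+(1-b)W)^{-1}-rI+r^2(rI+W)^{-1}\Big].$$

Since $0<b\le\sqrt2$, the first term in brackets has $\ell_\infty$ operator norm at most $1/(1-|1-b|)$. Lemma 7 therefore gives $|(Q(-1)\mathbf 1_U)_o|\ge cm^{(1-\alpha)/2}$ for large $m$.

Let $\phi=M(-1)\mathbf 1$. Symmetry of $M$ gives $\phi_o=\Psi(-1)$. By permutation invariance, $\phi$ has a common value $\phi_U$ on $U$. With $q_1=q(-1,1)>0$,

$$\phi=q_1\mathbf 1-h\phi_UQ(-1)\mathbf 1_U.$$

Averaging over $U$ and using $h\|Q\|\le1/2$ gives $\phi_U\ge2q_1/3$. Evaluating at $o$ now yields

$$|\Psi(-1)|\ge c\,m^{(1-\alpha)/2}.\tag{12}$$

Compare the all-zero dataset with the one in which the first record of $o$ is $(0,G)$. In the latter, $z_t=\frac G2(1+(-1)^t)$ at $o$, and (8) gives

$$\tilde z_t=\frac G2\Big(1+\frac{\beta}{2-\beta}(-1)^t+\frac{2-2\beta}{2-\beta}(1-\beta)^t\Big).$$

By (9) and the decay of $\psi_t$,

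$$\Big|m\mu_t-\frac G2\Big(\Psi(1)+\frac{\beta(-1)^t}{2-\beta}\Psi(-1)\Big)\Big|\le CG\sqrt m\,(t+1)\max\{R_0^{-1},1-\beta\}^t.$$

The right side is at most $G$ for $t\ge C\log m$. For these $t$, (12) implies

$$|\mu_t-\mu_{t+1}|\ge cG\,m^{-(1+\alpha)/2}.$$

Thus, when $T$ exceeds a sufficiently large multiple of $\log m$, the vector $\mu=(\mu_t)_{t\le T}$ has norm at least $cG\sqrt T\,m^{-(1+\alpha)/2}$.

The statistic $\langle\mu,\bar y\rangle/\|\mu\|$ is Gaussian. Its mean is $0$ under one dataset and $\|\mu\|$ under the other, and its standard deviation is at most $C\sigma/\sqrt m$. Lemma 5 proves the theorem. ∎

### B.3 Proof of Theorem 3

We use the coordinate $x$.

*Step 1: the set $U$.* Let $k=\lfloor\log m/(2\log\Delta)\rfloor$, and let $U$ be the support of $W^k\mathbf 1_o$. Then $|U|\le\sqrt m$. For $j\ge1$, put $\pi_j=\mathbf 1_U^\top P^j\mathbf 1_o$. Since $P^j=W^j-J$ and $\|P^j\|\le\lambda^j$,

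$$|\pi_j|\le1,\qquad\pi_k\ge\tfrac12,\qquad\pi_j\ge-\min\{m^{-1/2},m^{1/4}\lambda^j\}\ge-\lambda^{j/2}.$$

Consequently $\Upsilon(a)=\sum_{j\ge1}\pi_ja^{j-1}$ satisfies

$$\begin{aligned}\Upsilon(a)&\ge\tfrac12a^{k-1}-C&&(1\le a\le\lambda^{-1/4}),\\|\Upsilon(a)|&\le1/(1-a)&&(0<a<1).\end{aligned}\tag{13}$$

*Step 2: a point just outside the unit disk.* For $\omega>1$, put $p=\sqrt{\eta L\,\omega(\omega-1)}$. Choose $\omega$ so close to $1$ that $\omega\le\sqrt{R_0}$, $0<\omega-p<1$, $\omega+p\le\lambda^{-1/4}$, and

$$2c_1:=\frac{\log(\omega+p)}{2\log\Delta}-\frac{\log\omega}{\log R_0}>0.$$

This is possible because $p$ has order $\sqrt{\omega-1}$. The choice does not depend on $m$ or $W$. For $|\ell|\le\lambda$,

$$q(\omega,\ell)=\frac p{2L}\Big[\frac{\ell}{1-(\omega+p)\ell}-\frac{\ell}{1-(\omega-p)\ell}\Big].$$

Also $Q(\omega)=q(\omega,P)+q(\omega,1)J$. By (13), for large $m$,

$$\mathbf 1_U^\top Q(\omega)\mathbf 1_o=\frac p{2L}\big[\Upsilon(\omega+p)-\Upsilon(\omega-p)\big]+q(\omega,1)\frac{|U|}m\ge c(\omega+p)^k.$$

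*Step 3: the curvature difference.* Regard $\Psi(\omega)$ as a power series in $h$, using (10). Its linear coefficient is $-q(\omega,1)\mathbf 1_U^\top Q(\omega)\mathbf 1_o$, and $q(\omega,1)$ is a nonzero constant. Its $j$-th coefficient has modulus at most $\sqrt m\,C_0^{j+1}$. Truncating at degree $n=\lceil\log_2m\rceil$ changes its values on $[0,h_0]$ by at most $C_0$.

The Markov brothers' inequality states that a polynomial $f$ of degree at most $n$ satisfies $|f'(0)|\le(2n^2/h_0)\max_{[0,h_0]}|f|$. Hence some $h\in[0,h_0]$ gives

$$|\Psi(\omega)|\ge c(\omega+p)^k/\log^2m.$$

Fix this $h$.

*Step 4: the round.* Let $t_1=\lceil\log m/\log R_0\rceil$. Lemma 6 and $\omega\le\sqrt{R_0}$ give $\sum_{t>t_1}|\psi_t|\omega^t\le C$. So for large $m$, some $1\le t\le t_1$ has

$$|\psi_t|\ge\frac{c(\omega+p)^k}{\omega^{t_1}\log^3m}\ge\frac{c\,m^{2c_1}}{\log^3m}\ge2m^{c_1}.$$

Compare the all-zero dataset with the one in which the sole record of $o$ is $(G,0)$. In the latter, $\tilde z^{(o)}_t=G$ for every $t$ and every $\beta$. By (9), $\mu_t-\mu_{t-1}=G\psi_t/m$. Hence some $1\le t_*\le t_1$ satisfies

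$$|\mu_{t_*}|\ge G\,m^{c_1-1}.\tag{14}$$

The standard deviation of $\bar x_{t_*}$ is at most $C\sigma/\sqrt m$, and Lemma 5 completes the proof. ∎

### B.4 Proof of Corollary 1

For large $m$, we have $m\epsilon\ge1$. The parameters of [1] become

$$\eta_x=\frac{(1-\lambda)^2}{15000\kappa^3L},\qquad\eta_y=\frac{(1-\lambda)^2}{1500\kappa L},\qquad T=\Theta(\log^2m).$$

Thus (1) gives $\sigma=O(m^{-1/2}\log^{7/2}m)$. Both step sizes satisfy the hypotheses of Lemma 6. Take the instance of Theorem 3, with $h_0$ small enough for both coordinates.

Let $\rho=L_g/(2L)$. By Lemma 6, we can choose a constant $G\in(0,L_g/2]$ so small that every local coordinate has mean in $[-\rho/2,\rho/2]$. Under either dataset, the probability that some iterate leaves $[-\rho,\rho]^2$ is at most $4mTe^{-c/\sigma^2}\le1/m$.

In (4), replace $x^2/2$ and $y^2/2$ by Huber functions whose derivatives are clipped to $[-\rho,\rho]$. The new losses have all the stated properties. Their run agrees with the quadratic run unless an iterate leaves the box.

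Consider the event $|\bar x_\zeta|\ge Gm^{c_1-1}$. In the quadratic run, each $\bar x_t$ has standard deviation $O(m^{-1}\log^{7/2}m)$. With the new losses and all-zero data, the event therefore has probability at most $2/m$.

On the adjacent dataset it has probability at least $1/(2T)-1/m$. Indeed, $t_*\le T$ for large $m$, the index $\zeta$ equals $t_*$ with probability $1/T$, and the noise then has the sign of the mean in (14) with probability $1/2$. For large $m$,

$$\frac1{2T}-\frac1m>e\cdot\frac2m+\frac1m,$$

which contradicts $(1,1/m)$-DP. ∎
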